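# The exact convergence rate of regularized multi-task learning based on SVM models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the regularized multi-task SVM (M-SVM), with a fixed Gaussian kernel and fixed penalties, approaches the Bayes error. For Bayes rules with extensions in $H^s(\mathbb R^d)$, Chen, Fang, Lu and Gao bounded the excess misclassification error by $O((\log N)^{-s/4})$. They conjectured that coupling a fixed number of tasks leaves the convergence rate unchanged. We first prove that the worst-case error has the exact order $(\log\log N/\log N)^{2s}$ for $s\le d/2$, and equals $\exp(-\Theta(\log N/\log\log N))$ for $s>d/2$. These rates hold for every number of tasks, including one, which proves the conjecture in the worst-case sense. We then show that equality of rates fails for individual tasks. There is a task on which the single-task SVM eventually returns the Bayes rule exactly, while M-SVM has excess error at least a fixed power of $1/\log N$ infinitely often.

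## I. INTRODUCTION

Many applications present several related classification problems, each with limited data. Multi-task learning (MTL) [1] trains their classifiers together. A standard method is the M-SVM of Evgeniou and Pontil [2], which penalizes the distance of each classifier from a common mean.

The effect of such sharing has been studied from several directions. Baxter [3] and Maurer et al. [4] showed that the cost of learning a shared structure decreases with the number $T$ of tasks. Tiomoko et al. [5] analyzed a least-squares variant in high dimension, where negative transfer can occur. Chen, Fang, Lu and Gao [6] considered fixed $T$ and growing sample size $N$. Their Theorem 4 bounds the average excess misclassification error by $O((\log N)^{-s/4})$ almost surely when the Bayes rules are restrictions of $H^s$ functions. Wu and Zhou [7] had obtained the same bound for one task, and this led to the conjecture in [6] that the true rates agree.

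Both bounds rest on the estimate $(\log R)^{-s/4}$ of Smale and Zhou [8] for $L^2$ approximation from a ball of radius $R$ in the Gaussian reproducing kernel Hilbert space (RKHS). The regression results of Lin and Reimherr [9] correspond to the exponent $s/2$, and Dommel and Lakshmanan [10] conjectured the exponent $s$. Even the latter would give only $(\log N)^{-s}$ in the argument of [6]. Polynomial classification rates are known for a different algorithm, in which the kernel width shrinks [11]–[13]. For a fixed width, van der Vaart and van Zanten [14] proved logarithmic lower bounds in regression. Such bounds do not settle the classification problem, since a poor approximation may still have the correct sign.

We first raise the exponent from $s/4$ to $2s$, identify the exact $\log\log N$ factor, and find a transition at $s=d/2$. The matching lower bounds concern the misclassification error of the actual M-SVM solution. To our knowledge, these rates are new even for $T=1$. Second, we show that task interaction can change the rate of an individual task.

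Several ingredients come from earlier work. The scale $\log N/\log\log N$ appears in Kühn's covering numbers for the Gaussian RKHS [15]. Smoothing a sign function to control the hinge risk follows Steinwart and Scovel [11]. Our lower bound adapts Logan's phenomenon, the insensitivity of $L^1$ approximation to sparse perturbations, and its large-sieve treatment by Donoho and Logan [16].

Section II describes the model. Section III establishes the exact rates, and Section IV gives the example of negative transfer. Sections V and VI contain the discussion and conclusions. The lemmas are proved in the appendix.

## II. METHOD

### A. Problem settings and notations

Let $Q=[-1,1]^d$. We observe the first $N$ terms of an i.i.d. sequence $(t_i,x_i,y_i)$. The task index equals $t\in\{1,\dots,T\}$ with probability $p(t)>0$. Given $t_i=t$, the pair $(x_i,y_i)$ has law $P_t$ on $Q\times\{-1,1\}$. Let $m_t$ count the observations from task $t$, let $\mu_t$ be its input marginal, and put $\eta_t(x)=P_t(y=1\mid x)$. The Bayes rule is $f_t^*=\operatorname{sgn}(\eta_t-\frac12)$, where $\operatorname{sgn}0=1$.

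With the hinge loss $\ell(u)=(1-u)_+$, define the **excess misclassification error** and **excess hinge risk** by

$$
r_t(f)=\int_{\{\operatorname{sgn}f\ne f_t^*\}}|2\eta_t-1|\,d\mu_t,\qquad
e_t(f)=\mathbb E_{P_t}[\ell(yf(x))-\ell(yf_t^*(x))].
$$

For $\mathbf f=(f_1,\dots,f_T)$, write $r(\mathbf f)=\sum_tp(t)r_t(f_t)$ and $e(\mathbf f)=\sum_tp(t)e_t(f_t)$. Zhang's inequality [17] and the Lipschitz property of $\ell$ give

$$
r_t(f)\le e_t(f)\le\|f-f_t^*\|_{L^1(\mu_t)}.\tag{1}
$$

Where $\eta\ge\frac12$, the conditional excess hinge risk of a value $u$ is

$$
(2\eta-1)(1-u)_++(1-\eta)\{(u-1)_++(-1-u)_+\}.\tag{2}
$$

The other case is symmetric. In particular, this risk is at least $|u-f^*|/3$ where $\eta\in\{\frac13,\frac23\}$.

For $s,B>0$, let $\mathcal P(s,B)$ consist of the distributions whose Bayes rule agrees, almost surely under the marginal, with some $g$ satisfying $\|g\|_{H^s(\mathbb R^d)}\le B$. If $s\le d/2$, we also require a marginal density bounded by $B$. If $s>d/2$, we take $g$ continuous and allow any marginal.

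### B. M-SVM method

Let $\mathcal H_K$ be the RKHS of $K(x,x')=e^{-\gamma|x-x'|^2}$, with $\gamma>0$ fixed. For fixed $\rho_1>0$ and $\rho_2\ge0$, put

$$
\Omega_p(\mathbf f)=\sum_tp(t)\Big(\rho_1\|f_t\|_K^2+\rho_2\Big\|f_t-\sum_up(u)f_u\Big\|_K^2\Big).
$$

The M-SVM of [6] is

$$
\mathbf f^z=\arg\min_{\mathbf f\in\mathcal H_K^T}\Big\{\mathcal E_z(\mathbf f)+\frac{\Omega_{\hat p}(\mathbf f)}N\Big\},\qquad
\mathcal E_z(\mathbf f)=\frac1N\sum_{i=1}^N\ell(y_if_{t_i}(x_i)),
$$

where $\hat p(t)=m_t/N$. We set $f_t^z=0$ if $m_t=0$. The case $T=1$ is the single-task SVM. We write $\mathcal E$ for the expected hinge loss, and define the population objective

$$
J_N(\mathbf f)=e(\mathbf f)+\Omega_p(\mathbf f)/N.
$$

The Gaussian kernel, bounded domain and density condition enter [6] through the covering and approximation estimates cited in its proof. Any bounded domain fits in $Q$ after rescaling. For $s\le d/2$, some condition on the marginal is needed because Sobolev functions are defined only up to null sets.

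Throughout,

$$
\nu=\frac{\log N}{\log\log N},\qquad k_N=\lceil5\nu\rceil.
$$

We write $\Pi_k$ for the polynomials of total degree at most $k$, and $\|\cdot\|_\infty$ for the supremum norm on $Q$. Constants $c,C>0$ may depend on $d,\gamma,s,B,T,p,\rho_1,\rho_2$, but not on $N$ or the distributions.

## III. ASYMPTOTIC PERFORMANCE OF M-SVM

### A. Error analysis of M-SVM

We first compare the RKHS with polynomials.

**Lemma 1.** *There is $C=C(d,\gamma)$ such that the following hold for $k\ge1$.*

*(a) For each $f\in\mathcal H_K$, some $q\in\Pi_k$ satisfies $\|f-q\|_\infty\le C^kk^{-k/2}\|f\|_K$.*

*(b) For each $q\in\Pi_k$, some $h\in\mathcal H_K$ satisfies $\|h-q\|_\infty\le C^kk^{-k}\|q\|_\infty$ and $\|h\|_K\le C^kk^{3k/2}\|q\|_\infty$.*

Taking $k=k_N$ and $k=\lfloor\nu/4\rfloor$ gives two facts for large $N$.

- **(P1)** If $\|f\|_K\le N$, then $f$ is uniformly within $1/N$ of $\Pi_{k_N}$.
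- **(P2)** If $\deg q\le\nu/4$, some $h\in\mathcal H_K$ satisfies $\|h-q\|_\infty\le N^{-1/5}\|q\|_\infty$ and $\|h\|_K\le N^{2/5}\|q\|_\infty$.

The next lemma is a distribution-free form of the sample and frequency error estimates of [6].

**Lemma 2.** *For all large $N$, uniformly over the distributions, with probability at least $1-N^{-2}$,*

$$
\max_t\|f_t^z\|_K\le C\sqrt N,\qquad J_N(\mathbf f^z)\le\min J_N+N^{-1/5}.\tag{3}
$$

For fixed distributions, the Borel–Cantelli lemma shows that almost surely (3) holds for all large $N$. Applying (P2) to the constant $1$, we also obtain from (3)

$$
e(\mathbf f^z)\le e(1,\dots,1)+CN^{-1/5}.\tag{4}
$$

The approximation error is controlled as follows.

**Lemma 3.** *There is $C_1\ge1$ such that, for $P_t\in\mathcal P(s,B)$ and every integer $n\ge2$, some $h\in\mathcal H_K$ satisfies $\|h\|_\infty\le2$, $\|h\|_K\le n^{C_1n}$, and*

$$
\|h-f_t^*\|_{L^1(\mu_t)}\le
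\begin{cases}Cn^{-2s},&s\le d/2,\\ Ce^{-cn},&s>d/2.\end{cases}
$$

*For fixed $P_t$, the error is $o(n^{-2s})$.*

These lemmas yield the first main result.

**Theorem 1.** *Let $P_1,\dots,P_T\in\mathcal P(s,B)$. For all large $N$, with probability at least $1-N^{-2}$,*

$$
r(\mathbf f^z)\le e(\mathbf f^z)\le
\begin{cases}
C\left(\dfrac{\log\log N}{\log N}\right)^{2s},&s\le d/2,\\[3mm]
\exp\left(-\dfrac{c\log N}{\log\log N}\right),&s>d/2.
\end{cases}
$$

*For fixed distributions, almost surely these bounds hold for all large $N$, and $r(\mathbf f^z)=o(\nu^{-2s})$.*

*Proof.* Apply Lemma 3 to each task with $n=\lfloor\nu/(4C_1)\rfloor$. Then $\|h_t\|_K^2\le(\log N)^{\nu/2}=\sqrt N$. On the event (3),

$$
e(\mathbf f^z)\le e(\mathbf h)+(\rho_1+\rho_2)N^{-1/2}+N^{-1/5}.
$$

Now use (1) and $e^{-c\nu}=N^{-o(1)}$. ∎

For the lower bound, we construct many small islands on which a polynomial close to $1$ cannot afford to change sign.

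**Lemma 4.** *Let $0<s\le d/2$, let $R\subset Q$ be a cube, and let $A,\epsilon>0$. There is $c_0>0$ such that, for every large $k$, some $\psi\in C_c^\infty(\operatorname{int}R)$ has the following properties. First, $\|\psi\|_{H^s}\le\epsilon$ and $|\{\psi\ne0\}|\le\epsilon$. Second, every $q\in\Pi_k$ with*

$$
\int_{R\cap\{\psi=0\}}|q-1|\le Ak^{-2s}
$$

*satisfies $q\ge\frac12$ on a subset of $\{\psi=1\}$ of measure at least $c_0k^{-2s}$.*

**Theorem 2.** *There is $B_0=B_0(s,d)$ such that the following hold for $B\ge B_0$.*

*(a) Let $s\le d/2$. For every large $N$, there is $P_1\in\mathcal P(s,B)$ such that, for any $P_2,\dots,P_T\in\mathcal P(s,B)$, we have $r_1(f_1^z)\ge c\nu^{-2s}$ with probability at least $1-N^{-2}$.*

*(b) Let $s\le d/2$ and $0<\alpha_N\to0$. There is one fixed $P_1\in\mathcal P(s,B)$ such that, for any $T,p,\rho_1,\rho_2$ and any $P_2,\dots,P_T\in\mathcal P(s,B)$,*

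$$
\limsup_{N\to\infty}\frac{r_1(f_1^z)}{\alpha_N\nu^{-2s}}=\infty\quad\text{almost surely}.
$$

*(c) Let $s>d/2$. For every large $N$, there are identical tasks in $\mathcal P(s,B)$ for which $r(\mathbf f^z)\ge e^{-C\nu}$ with probability at least $1-N^{-2}$.*

*Proof.* Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $Q$. Suppose $\|\psi\|_{H^s}\le1$ and $|\{\psi\ne0\}|\le1$. Give task 1 the uniform marginal on $Q\cap\{\psi\in\{0,1\}\}$, with $\eta_1=\frac23$ where $\psi=0$ and $\eta_1=\frac13$ where $\psi=1$. On this set, the density lies in $[2^{-d},1]$ and the Bayes rule is $\chi-2\psi$. Thus $B_0=\|\chi\|_{H^s}+2$ suffices.

On the event (3), let $q$ approximate $f_1^z$ as in (P1). By (2) and Theorem 1,

$$
\int_{Q\cap\{\psi=0\}}|q-1|\le3\cdot2^de_1(f_1^z)+2^d/N\le Ak_N^{-2s},\tag{5}
$$

where $A$ does not depend on $\psi$.

(a) Take $\psi$ from Lemma 4 with this $A$, $R=Q$, $\epsilon=1$ and $k=k_N$. Then $f_1^z>0$ on a subset of $\{\psi=1\}$ of measure at least $c_0k_N^{-2s}$. Hence $r_1(f_1^z)\ge2^{-d}c_0k_N^{-2s}/3$.

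(b) Take disjoint cubes $R_j\subset Q$, $j\ge1$. Apply Lemma 4 on $R_j$ with parameters $j$ and $2^{-j}$, obtaining a constant $c_j$. Choose increasing $N_j$ so large that the lemma supplies $\psi_j$ for $k=k_{N_j}$ and $\alpha_{N_j}\le c_j/j$. Put $\psi=\sum_j\psi_j$. Whatever the other tasks and parameters, the constant in (5) is eventually below $j$. Almost surely, for all large $j$, we therefore have $r_1(f_1^z)\ge cj\alpha_N\nu^{-2s}$ at $N=N_j$.

(c) Fix disjoint closed cubes $R_\pm\subset Q$ and $g\in C_c^\infty$ equal to $\pm1$ on $R_\pm$. Take $B_0=\|g\|_{H^s}$. By the polynomial inequality (A.1) of the appendix, there is $C_2\ge2$ such that $\delta=C_2^{-k_N}$ satisfies

$$
\frac1{6|R_+|}\int_{R_+}|q|\ge2\delta\|q\|_\infty\qquad(q\in\Pi_{k_N}).
$$

For every task, place mass $1-\delta$ uniformly on $R_+$ with $\eta=\frac23$, and mass $\delta$ uniformly on $R_-$ with $\eta=\frac13$. If $q_t$ approximates $f_t^z$ as in (P1), then

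$$
e_t(f_t^z)-e_t(1)\ge\frac{1-\delta}{3|R_+|}\int_{R_+}|q_t-1|-\delta\|q_t-1\|_\infty-\frac1N
\ge\delta\|q_t-1\|_\infty-\frac1N.
$$

By (4), $\|q_t-1\|_\infty\le CN^{-1/5}/\delta\to0$. Every $f_t^z$ is therefore positive on $Q$, and $r(\mathbf f^z)=\delta/3$. ∎

**Corollary.** *Let $B\ge B_0$, and let $W_N$ be the supremum of $\mathbb E\,r(\mathbf f^z)$ over $P_1,\dots,P_T\in\mathcal P(s,B)$. For every fixed $T\ge1$ and $\rho_2\ge0$,*

$$
W_N\asymp\nu^{-2s}\quad(s\le d/2),\qquad-\log W_N\asymp\nu\quad(s>d/2).
$$

### B. Important remarks

*1) Coupling does not change the worst-case rate.* The Corollary includes the single-task SVM, so it proves the conjecture of [6] in the worst-case sense, up to the constant in the exponent when $s>d/2$. For $s\le d/2$, no choice of other tasks from the class improves the order of the error on the hard task. Theorem 2(b) also shows that the almost sure bound $o(\nu^{-2s})$ cannot be replaced by any prescribed faster rate.

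*2) Why is the exponent $2s$?* The penalty effectively limits the solution to polynomial degree of order $\nu$. Since the Bayes rule takes only two values, it can be rounded before smoothing. The resulting $L^1$ error is bounded by a *squared* $L^2$ increment of its Sobolev extension at distance $1/\nu$.

*3) Smaller penalties give polynomial rates.* Let $s\le d/2$, $n=\lceil(N/\log N)^{1/(4s+d)}\rceil$ and $\rho_1=\rho_2=n^{-2C_1n}$. With the same fixed kernel,

$$
r(\mathbf f^z)=O\big((\log N/N)^{2s/(4s+d)}\big)\quad\text{almost surely}.\tag{6}
$$

The proof is in the appendix. Exponentially small penalties were used for regression in [9], [10]. We do not claim that (6) is optimal.

## IV. CASE STUDY

Chen et al. also proposed that coupling changes the error of each task only through a pre-convergence-rate factor, namely the ratio of that error to a rate common to both methods. We show that this fails in general. In this section $d=1$, $T=2$, $p(1)=p(2)=\frac12$ and $L=\log N$.

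### A. Two tasks with lasting negative transfer

Both tasks have uniform marginals on $[-1,1]$, and

$$
\eta_1=\tfrac12+\tfrac16\mathbf 1_G,\qquad\eta_2(x)=\tfrac12+\tfrac16\operatorname{sgn}x,
$$

where $G$ contains $G_0=[-\frac14,\frac14]$. The Bayes rules are $1$ and $\operatorname{sgn}x$, which have $H^s$ extensions for every $s<\frac12$.

Put

$$
\mathcal B_N=\{f\in\mathcal H_K:\|f\|_K\le L\sqrt N,\ \|f\|_\infty\le L^2\}.
$$

Call a compact set $F\subset[-1,1]$ *small* if $\int_F(\pi\sqrt{1-x^2})^{-1}dx<\frac12$. The set $G_0$ is small. The next lemma describes changes to a function that cost little in the penalty.

**Lemma 5.** *For every $A>0$, there is $A'\ge A$, depending only on $A$, with the following properties.*

*(a) For large $N$, if $f\in\mathcal B_N$ and $\|f-1\|_{L^1(G_0)}\le L^{-A'}$, then some $g\in\mathcal H_K$ satisfies $\|g\|_K\le L^{-A}\sqrt N$ and $\|f-g\|_\infty\le L^{-A}$.*

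*(b) Let $F$ be small. For $N\ge N_0(F,A,\gamma)$ and $f\in\mathcal B_N$, some $\tilde f\in\mathcal H_K$ satisfies*

$$
\|\tilde f-f\|_K\le L^{-A}\sqrt N,\qquad-L^{A'}\le\tilde f\le1\text{ on }[-1,1],\qquad\tilde f\ge1-L^{-A}\text{ on }F.
$$

**Theorem 3.** *There is an absolute constant $b$ such that, for any $\gamma,\rho_1,\rho_2>0$, one can choose $G$ so that the following hold almost surely.*

*(a) The single-task SVM for task 1, with any fixed penalty, has zero excess misclassification error for all large sample sizes.*

*(b) M-SVM satisfies $r_1(f_1^z)\ge\frac16(\log N)^{-b}$ for infinitely many $N$.*

### B. Verification of the example

*Proof of Theorem 3.* (a) For $T=1$, (2) and (4) give $\|f^z-1\|_{L^1(G_0)}\le CN^{-1/5}$. By (P1) and (A.1), $\|f^z-1\|_\infty\le C^{k_N}N^{-1/5}\to0$. Thus $f^z$ is eventually positive everywhere.

(b) Suppose $\|f\|_K=O(\sqrt N)$ and $e_t(f)=O(1)$ for either task. Then $\|f\|_{L^1}=O(1)$ by (2). Since $k_N=o(L)$, (P1) and (A.1) give, for large $N$,

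$$
f\in\mathcal B_N,\qquad|f(x)-f(x')|\le L^4|x-x'|+2/N.\tag{7}
$$

Put $a=\rho_1+\rho_2/2$, $\theta=\rho_2/(2a)\in(0,1)$ and $a'=a(1-\theta^2)$. Then

$$
2\Omega_p(\mathbf f)=a\|f_1-\theta f_2\|_K^2+a'\|f_2\|_K^2
=a\|f_2-\theta f_1\|_K^2+a'\|f_1\|_K^2.\tag{8}
$$

*Step 1: sample sizes at which coupling matters.* Let $D(\lambda)=\min_f\{e_2(f)+\lambda\|f\|_K^2\}$. This function is nondecreasing, and it tends to zero with $\lambda$ by Lemma 3. The minimizer at $a/N$ satisfies (7), so $|f(x)-f(-x)|\le1$ for $0<x\le L^{-4}/4$. As $e_2(f)\ge\frac16\|f-\operatorname{sgn}\|_{L^1}$, we obtain $D(a/N)\ge L^{-4}/24$.

Call $N$ *critical* if $D(a/N)-D(a'/N)\ge L^{-6}$. There are infinitely many critical $N$. Otherwise, start from a large $n_0$ and put $n_{i+1}=\lfloor n_ia/a'\rfloor$. This sequence grows geometrically, and telescoping gives

$$
D(a/n_0)\le\sum_{i\ge0}(\log n_i)^{-6}=O((\log n_0)^{-5}),
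$$

contradicting the lower bound. Criticality does not depend on $G$.

*Step 2: a lower bound on the objective.* Let $A_1$ be the exponent $A'$ of Lemma 5 for $A=7$. We claim that, for large critical $N$, on the event (3),

$$
2J_N(\mathbf f^z)\ge D(a'/N)+L^{-A_1}/6.\tag{9}
$$

If $e_1(f_1^z)\ge L^{-A_1}/6$, this follows from the first form in (8). Otherwise $\|f_1^z-1\|_{L^1(G_0)}\le L^{-A_1}$. Take $g$ from Lemma 5(a), and put $u=f_2^z-\theta(f_1^z-g)$. The second form in (8) gives

$$
2J_N(\mathbf f^z)\ge e_2(u)+\frac aN\|u\|_K^2-CL^{-7}\ge D(a/N)-CL^{-7}.
$$

Criticality now implies (9).

*Step 3: construction of $G$.* Let $A_2$ be the exponent $A'$ for $A=A_1+1$, and put $b=A_1+A_2+7$. Given a small set $G_{j-1}$, choose a critical $N_j$ large enough for Lemma 5(b) with $F=G_{j-1}$, and write $L_j=\log N_j$. Let $E_j$ be the union of the closed intervals of length $L_j^{-b}$ centered at the points of $L_j^{-5}\mathbb Z$, intersected with $[-1,1]$.

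Since $|E_j|\le3L_j^{5-b}$, we can choose $N_j$ so large that $G_j=G_{j-1}\cup E_j$ is small and, for $j\ge2$, $L_j\ge2L_{j-1}$. Then $G=\bigcup_jG_j$ satisfies $|G\setminus G_{j-1}|\le6L_j^{5-b}$.

*Step 4: the solution must change sign.* Let $N=N_j$ with $j$ large, and assume (3). Define $J^0$ by deleting from $J_N$ the term $(-1-f_1)_+$ in (2). Then $J^0$ is convex and $J^0\le J_N$, with equality if $f_1\ge-1$.

Let $\tilde f_2$ attain $D(a'/N)$. Obtain $\tilde f_1$ by applying Lemma 5(b) to $\theta\tilde f_2$ and $G_{j-1}$. By (2) and (8),

$$
\begin{aligned}
2J^0(\tilde{\mathbf f})&\le D(a'/N)+aL^{-2A_1-2}+L^{-A_1-1}+(1+L^{A_2})L^{5-b}\\
&\le D(a'/N)+2L^{-A_1-1}.
\end{aligned}
$$

Together with (9), this gives $J^0(\tilde{\mathbf f})\le J_N(\mathbf f^z)-L^{-A_1}/20$.

Suppose $f_1^z\ge-\frac12$ on $[-1,1]$. Put $\tau=L^{-A_2}/2$ and $\mathbf f=(1-\tau)\mathbf f^z+\tau\tilde{\mathbf f}$. Then $f_1\ge-1$, so

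$$
J_N(\mathbf f)=J^0(\mathbf f)\le J_N(\mathbf f^z)-L^{-A_1-A_2}/40.
$$

This contradicts (3). Hence $f_1^z<-\frac12$ somewhere. By (7), it is negative on a subinterval of $[-1,1]$ of length $L^{-4}/4$. That subinterval contains a whole interval of $E_j$, so $r_1(f_1^z)\ge L^{-b}/6$. ∎

## V. DISCUSSION

Our lower bounds concern M-SVM with a fixed kernel and fixed penalties. They are not minimax bounds over all algorithms, as (6) shows. We have not identified the leading constant for $s\le d/2$ or the constant in the exponent for $s>d/2$. In the latter range, our hard distribution depends on $N$.

Theorem 3 is compatible with the consistency result of [6]: both methods reach the Bayes error, at different speeds. It establishes negative transfer along a subsequence. Whether the same loss can occur at every large $N$, and whether coupling can improve the rate of a fixed task, are left open.

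## VI. CONCLUSIONS

We replaced the bound $O((\log N)^{-s/4})$ for M-SVM by the exact worst-case order $(\log\log N/\log N)^{2s}$ for $s\le d/2$, and by $\exp(-\Theta(\log N/\log\log N))$ for $s>d/2$. Multi-task and single-task SVMs share these rates. For an individual task, however, coupling can turn eventual exact recovery into a logarithmic error.

## APPENDIX

We use the classical inequalities of Nikolskii, Chebyshev and Markov [18], applied one variable at a time. For a cube $R\subset Q$, $k\ge1$ and $q\in\Pi_k$, they give

$$
\sup_R|q|\le C_Rk^{2d}\int_R|q|,\qquad\|q\|_\infty\le C_R^k\int_R|q|,\qquad\|\partial_iq\|_\infty\le k^2\|q\|_\infty.\tag{A.1}
$$

Put $w(x)=e^{-\gamma|x|^2}$. The functions $wx^\alpha$ form an orthogonal basis of $\mathcal H_K$ [19], with

$$
\|wx^\alpha\|_K^2=\alpha!/(2\gamma)^{|\alpha|}.\tag{A.2}
$$

**Proof of Lemma 1.** (a) For a unit vector $u$, differentiating the reproducing property gives

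$$
|\partial_u^kf(x)|^2\le(2\gamma)^k(2k-1)!!\,\|f\|_K^2\le(4\gamma)^kk!\,\|f\|_K^2.
$$

The Taylor polynomial of degree $k-1$ at the origin therefore has error at most $(4\gamma d)^{k/2}\|f\|_K/\sqrt{k!}$.

(b) Let $S_k=\sum_{j<k}(\gamma|x|^2)^j/j!$ and $h=wS_kq$. The error bound follows from $0\le1-wS_k\le(\gamma d)^k/k!$. The polynomial $S_kq$ has degree at most $3k$ and is bounded by $e^{\gamma d}\|q\|_\infty$. Expanding in products of Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^k\|q\|_\infty$. Now (A.2) gives $\|h\|_K\le C^k\sqrt{(3k)!}\,\|q\|_\infty$. ∎

**Proof of Lemma 2.** Comparison with zero gives $\mathcal E_z(\mathbf f^z)\le1$ and, when $m_t>0$, $\|f_t^z\|_K^2\le N^2/(\rho_1m_t)$.

The sets $\{(t,x,y):1-u-yq_t(x)>0\}$, with $u\ge0$ and $q_t\in\Pi_k$, have VC dimension at most $V=T\binom{k+d}d+1$. The relative deviation inequality [20] states that

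$$
\mathbb P\Big\{\sup_S\frac{P(S)-P_N(S)}{\sqrt{P(S)}}>\varepsilon\Big\}\le4(2N+1)^Ve^{-N\varepsilon^2/4},
$$

where $P$ and $P_N$ are the true and empirical laws of $(t,x,y)$. For $\varepsilon=C\sqrt{k^d\log N/N}$, the right side is at most $N^{-3}$.

Let $\mathcal E^U$ be the expected loss truncated at $U$. As in Vapnik's treatment of unbounded losses [21], integrate over $0\le u\le U$ and apply Cauchy–Schwarz. Outside the exceptional event,

$$
\mathcal E^U(\mathbf q)\le\mathcal E_z(\mathbf q)+\varepsilon\sqrt{U\mathcal E^U(\mathbf q)}.
$$

If every $f_t^z$ is within $1/N$ of $\Pi_k$, solving this inequality yields

$$
\mathcal E^U(\mathbf f^z)\le\mathcal E_z(\mathbf f^z)+\varepsilon\sqrt{2U}+\varepsilon^2U+2/N.\tag{A.3}
$$

By Hoeffding's inequality, $\max_t|\hat p(t)-p(t)|\le N^{-1/3}$ except with probability $N^{-3}$. Then $\|f_t^z\|_\infty\le\|f_t^z\|_K\le C\sqrt N$. Taking $k=k_N$ and $U=1+C\sqrt N$ in (A.3) gives $\mathcal E(\mathbf f^z)\le\mathcal E_z(\mathbf f^z)+N^{-2/9}$.

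Let $\mathbf h$ minimize $J_N$. Comparison with zero gives $\mathcal E(\mathbf h)\le1$ and $\|h_t\|_K\le C\sqrt N$. Its loss has supremum and variance at most $C\sqrt N$. Bernstein's inequality gives $\mathcal E_z(\mathbf h)\le\mathcal E(\mathbf h)+N^{-2/9}$ except with probability $N^{-3}$.

Finally, $|\Omega_p-\Omega_{\hat p}|/N\le CN^{-1/3}$ at both $\mathbf h$ and $\mathbf f^z$. Empirical optimality now gives $J_N(\mathbf f^z)\le J_N(\mathbf h)+CN^{-2/9}$, which proves (3). ∎

**Proof of Lemma 3.** Let $g$ be the Sobolev extension and $S=\{x\in\mathbb R^d:|g(x)|=1\}$. We first construct a smooth approximation $F$ with $|F|\le1$.

Suppose $s\le d/2$, and let $l=\lfloor s\rfloor$. The gradient of an $H^1$ function vanishes almost everywhere on each level set [22, Lemma 7.7]. By iteration, all derivatives of $g$ of orders $1,\dots,l$ vanish almost everywhere on $S$. Hence, by Plancherel's theorem,

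$$
\begin{aligned}
\omega(v):=\int_S|g(x+v)-g(x)|^2dx
&\le\Big\|g(\cdot+v)-\sum_{j=0}^l\frac{(v\cdot\nabla)^jg}{j!}\Big\|_2^2\\
&\le4\int\min\{|v\cdot\xi|^{2l},|v\cdot\xi|^{2l+2}\}|\hat g(\xi)|^2d\xi.
\end{aligned}
$$

Thus $\omega(v)\le4B^2|v|^{2s}$. Since $s<l+1$, dominated convergence also gives $\omega(v)=o(|v|^{2s})$ as $v\to0$.

Choose a real even Schwartz function $\phi$ with $\|\phi\|_2=1$ and Fourier support in $\{|\xi|\le\frac12\}$. Let $Z,Z'$ be independent with density $\phi^2$. Define

$$
\sigma(x)=\operatorname{sgn}\mathbb E[\operatorname{sgn}g(x+Z'/n)],\qquad F(x)=\mathbb E\,\sigma(x+Z/n).
$$

Let $x\in S$. Whenever $\sigma(x+Z/n)\ne g(x)$, the sign of $g(x+(Z+Z')/n)$ differs from $g(x)$ with conditional probability at least $\frac12$. Therefore

$$
|F(x)-g(x)|\le4\,\mathbb P\{|g(x+(Z+Z')/n)-g(x)|\ge1\}.
$$

It follows that

$$
\|F-f_t^*\|_{L^1(\mu_t)}\le4B\,\mathbb E\,\omega((Z+Z')/n)\le Cn^{-2s}.
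$$

For fixed $g$, this is $o(n^{-2s})$ by dominated convergence. The Leibniz rule and Cauchy–Schwarz give $\|\partial_u^k(\phi^2)\|_1\le1$ for unit $u$. Hence $|\partial_u^kF|\le n^k$.

If $s>d/2$, Sobolev embedding gives $h_0=h_0(s,d,B)>0$ such that $|g(x+v)-g(x)|<1$ for $|v|\le h_0$. Take $Z$ standard Gaussian and $F(x)=\mathbb E\operatorname{sgn}g(x+Z/\sqrt n)$. On $S$,

$$
|F-g|\le2\,\mathbb P\{|Z|>h_0\sqrt n\}\le Ce^{-cn}.
$$

The $L^2$ norm of the $k$th Hermite polynomial gives $|\partial_u^kF|\le n^{k/2}\sqrt{k!}$.

In either case, let $k$ be a sufficiently large fixed multiple of $n$. The Taylor polynomial of $F$ of degree $k-1$ has error at most $e^{-n}$ on $Q$. Lemma 1(b) then gives $h$ with $\|h-F\|_\infty\le2e^{-n}$ and $\|h\|_K\le n^{C_1n}$. ∎

**Proof of (6).** Here $\|f_t^z\|_K\le Nn^{C_1n}$, so Lemma 1(a) allows $k=O(n)$ in (A.3). Take $U=2$. The truncated loss is then the hinge loss of the function clipped to $[-1,1]$, and clipping preserves signs.

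For $\mathbf h$ from Lemma 3, empirical optimality gives $\mathcal E_z(\mathbf f^z)\le\mathcal E_z(\mathbf h)+2/N$. Hoeffding's inequality, (A.3) and (1) yield

$$
r(\mathbf f^z)\le Cn^{-2s}+C\sqrt{n^d\log N/N}
$$

except with probability $2N^{-3}$. The choice of $n$ and the Borel–Cantelli lemma finish the proof. ∎

**Proof of Lemma 4.** Consider the cells $Q_z=(z+[-\frac12,\frac12]^d)/k$, $z\in\mathbb Z^d$, contained in the cube concentric with $R$ and of half its side length. We claim that

$$
\sum_z\sup_{Q_z}|q|\le C_Rk^d\int_R|q|\qquad(q\in\Pi_k).\tag{A.4}
$$

For a trigonometric polynomial $u$ of degree $n$, the $L^1$ Bernstein inequality states that $\|u'\|_1\le n\|u\|_1$ [18]. Applied to $q(\cos\vartheta)\sin\vartheta$, it gives $\int_{-1/2}^{1/2}|q'|\le Ck\int_{-1}^1|q|$ in one variable. Also,

$$
\sup_{Q_z}|q|\le\sum_{\alpha\in\{0,1\}^d}k^{d-|\alpha|}\int_{Q_z}|\partial^\alpha q|.
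$$

Summing and applying the one-variable bound in each coordinate proves (A.4).

Choose $M=\lceil8C_RAk^{d-2s}\rceil$ of these cells, which is possible for large $k$. Fix $0<\delta\le\frac12$ with $C_R\delta^d\le\frac12$.

There is a smooth $\varphi$ supported in $[-\delta/2,\delta/2]^d$, equal to $1$ near zero, with arbitrarily small $H^s$ norm. Indeed, start with any such cutoff $\varphi_0$, without the norm requirement, and put $\varphi=m^{-1}\sum_{j=1}^m\varphi_0(2^j\cdot)$. Then

$$
|\hat\varphi(\xi)|\le Cm^{-1}(1+|\xi|)^{-d}\min\{1,2^m/|\xi|\},
$$

so $\|\varphi\|_{H^{d/2}}^2=O(1/m)$.

Set $\psi(x)=\sum_z\varphi(kx-z)$, summing over the chosen cells. Let $\chi$ be a fixed smooth cutoff supported in the open unit cell and equal to $1$ on $[-\frac14,\frac14]^d$. By disjointness of supports, the operator $u\mapsto\sum_z(\chi u)(\cdot-z)$ has norm $O(\sqrt M)$ on each Sobolev space of nonnegative integer order. By interpolation, the same holds on $H^s$. Scaling gives

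$$
\|\psi\|_{H^s}^2\le CMk^{2s-d}\|\varphi\|_{H^s}^2\le C(8C_RA+1)\|\varphi\|_{H^s}^2.
$$

Fix $\varphi$, independently of $k$, so that this is at most $\epsilon^2$. Also $|\{\psi\ne0\}|\le Mk^{-d}\le\epsilon$ for large $k$.

For $q$ as in the statement, let $\Sigma$ be the sum of $\sup_{Q_z}|q-1|$ over the chosen cells. By (A.4),

$$
\Sigma\le C_Rk^d(Ak^{-2s}+\delta^dk^{-d}\Sigma).
$$

Thus $\Sigma\le M/4$, and $q\ge\frac12$ throughout at least $M/2$ of these cells. Each contains a part of $\{\psi=1\}$ of measure $k^{-d}|\{\varphi=1\}|$. ∎

**Proof of Lemma 5.** Expand $f=w\sum_{k\ge0}d_kT_k$ in Chebyshev polynomials, and put $\beta_k=\sqrt{k!(2/\gamma)^k}$. We first show that

$$
\|wT_k\|_K\le C\beta_k,\qquad|d_k|\le C\min\{\|f\|_\infty,\|f\|_K/\beta_k\}.\tag{A.5}
$$

By (A.2), $\|wx^k\|_K=2^{-k}\beta_k$. The coefficient of $x^{k-2j}$ in $T_k$ has modulus at most $2^{k-2j}\binom{k-j}j$. The coefficient of $T_k$ in $x^{k+2j}$ is at most $2^{1-k-2j}\binom{k+2j}j$. Using $1\le n!(n+2j)!/((n+j)!)^2\le4^j$, we obtain

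$$
\|wT_k\|_K\le\sum_{j\le k/2}\binom{k-j}j\beta_{k-2j}\le e^{\gamma/2}\beta_k,\qquad
|d_k|\le2\|f\|_K\sum_{j\ge0}\frac{\binom{k+2j}j}{\beta_{k+2j}}\le\frac{2e^\gamma\|f\|_K}{\beta_k}.
$$

The remaining bound is $|d_k|\le2\|f/w\|_\infty$.

Let $k_*$ be the least integer with $\beta_{k_*}\ge\sqrt N$. Then $k_*\sim\nu$. For large $N$, the ratio $\beta_{k+1}/\beta_k$ is at least $L^{1/3}$ for $k\ge k_*/2$, and at most $L$ for $k\le2k_*$. For each fixed integer $I$ and all $f\in2\mathcal B_N$, (A.5) consequently gives

$$
\Big\|w\sum_{k<k_*-I}d_kT_k\Big\|_K\le L^{3-I/3}\sqrt N,\qquad\sum_{k>k_*+I}|d_k|\le L^{3-I/3}.\tag{A.6}
$$

Fix $I\ge3(A+4)$. Write $f=f^{\rm lo}+f^{\rm mid}+f^{\rm hi}$, where the middle part contains the indices $|k-k_*|\le I$.

(a) Let $h$ approximate $1$ as in (P2), and now let $d_k$ be the coefficients of $u=f-h\in2\mathcal B_N$. Given $A'\ge2$, fix an integer $I'\ge\max\{I,3A'+9\}$. Put $m=k_*+I'$ and $q=\sum_{k\le m}d_kT_k$. By (A.6), $\|q\|_{L^1(G_0)}\le CL^{-A'}$ and $\|q\|_\infty\le L^3$. By (A.1), $|q|\le L^{2-A'}$ on $G_0$.

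Consider the polynomial $\Phi(\zeta)=\zeta^mq((\zeta+\zeta^{-1})/2)$. From every point of $|\zeta|\le\frac12$, the arcs $\{e^{i\vartheta}:\cos\vartheta\in G_0\}$ have harmonic measure at least an absolute constant $\omega_0>0$. Subharmonicity of $\log|\Phi|$ gives $|\Phi|\le L^{3-\omega_0(A'-2)}$ on that disc. Cauchy's estimate yields

$$
|d_{m-j}|\le2^{j+1}L^{3-\omega_0(A'-2)}\qquad(0\le j\le I+I').
$$

Choose $A'$ so that $3-\omega_0(A'-2)\le-A-2$. Then $\|u^{\rm mid}\|_\infty=O(L^{-A-2})$, and $g=h+u^{\rm lo}$ has the required properties.

(b) The compact set $\Gamma=\{e^{i\vartheta}:\cos\vartheta\in F\}$ occupies less than half of the circle. Hence there is a continuous even function of $\vartheta$, with mean zero and values in $[-1,1]$, equal to $-1$ on $\Gamma$. Approximate it within $1/10$ by $\operatorname{Re}\Lambda(e^{i\vartheta})$, where $\Lambda$ is a real polynomial with $\Lambda(0)=0$. A sufficiently long Taylor polynomial $W$ of $e^\Lambda$ satisfies

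$$
W(0)=1,\qquad|W|\le\tfrac12\text{ on }\Gamma,\qquad|W|\le4\text{ on the closed unit disc}.
$$

Fix an integer $m\ge4(I+A+5)$, put $l=\lceil(A+5)\log_2L\rceil$, and define

$$
V=1-(1-W^l)^m=1+\sum_{j\ge m}v_j\zeta^j.
$$

Its degree is $O_{F,A}(\log L)$. We have $|V|\le2^mL^{-A-5}$ on $\Gamma$ and $|V|\le L^{(2A+11)m}$ on the circle. Schwarz's lemma gives $|W(\zeta)|\le1+5|\zeta|$. Thus $|V|\le C_m$ on $|\zeta|=1/l$, and $|v_j|\le C_ml^j$.

For $|k-k_*|\le I$, set $\tilde T_k=T_k+\sum_{j\ge m}v_jT_{k-j}$. Then $\tilde T_k(\cos\vartheta)=\operatorname{Re}(e^{-ik\vartheta}V(e^{i\vartheta}))$. Moreover, $\beta_k\le L^{I+1}\sqrt N$ and

$$
\|w(\tilde T_k-T_k)\|_K\le CC_m\beta_k\sum_{j\ge m}(lL^{-1/3})^j\le L^{-m/4}\beta_k.
$$

It follows that $f^\circ=w\sum_{|k-k_*|\le I}d_k\tilde T_k+f^{\rm hi}$ satisfies $\|f^\circ-f\|_K\le2L^{-A-1}\sqrt N$. At $x=\cos\vartheta$,

$$
|f^\circ(x)|\le L^3|V(e^{i\vartheta})|+L^{-A-1}\le2L^{-A-1}+L^{A+7}|V(e^{i\vartheta})|^2=:q(x).
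$$

Here $q$ is a polynomial in $x$ of degree $O_{F,A}(\log L)$. It is at most $3L^{-A-1}$ on $F$. On $[-1,1]$, it is at most a power of $L$ whose exponent depends only on $A$.

Apply (P2) to $1-q-L^{-A-1}$. For large $N$, we obtain $h$ with $\|h\|_K\le L^{-A-1}\sqrt N$ and $1-q-2L^{-A-1}\le h\le1-q$. Then $\tilde f=f^\circ+h$ satisfies the norm bound and

$$
1-2q-2L^{-A-1}\le\tilde f\le1.
$$

This proves (b). Both parts remain valid when $A'$ is increased, so one exponent serves for both. ∎
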